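# Positive ReLU Networks Can Be Learned at the Minimax Rate, Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples an efficient algorithm needs to learn a one-hidden-layer ReLU network with $k$ units and positive output weights, given noisy labels and $d$-dimensional Gaussian inputs. The units may be linearly dependent, arbitrarily close, or arbitrarily small. We give a proper estimator that reaches squared error $\varepsilon^2$ from $O(kd/\varepsilon^2)+\tilde O(k^2/\varepsilon^2)$ samples in time $d^3(k/\varepsilon)^{O(k^2)}$. The leading term matches the minimax lower bound up to an absolute constant. We also give an improper estimator that runs in time $\mathrm{poly}(d,k,1/\varepsilon)$ and uses $\tilde O(kd/\varepsilon^2)+\mathrm{poly}(k/\varepsilon)$ samples. Both rest on an inequality that does not depend on the width: for any subspace, at least three quarters of the variance it leaves unexplained is linear or quadratic in the missing coordinates.

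## 1 Introduction

One-hidden-layer networks with Gaussian inputs are a standard test of whether neural networks can be learned with few samples and little computation. A network with $k$ units has $kd$ parameters, and least squares over all such networks has squared error $\tilde O(kd/n)$. Solving that nonconvex problem by exhaustive search takes time exponential in $d$.

Efficient algorithms follow two lines of work. The first recovers the weights (Zhong et al., 2017; Ge et al., 2018; Zhang et al., 2019). It can give a nearly parametric dependence on $n$, but it requires a well-conditioned weight matrix. Its guarantees deteriorate when units approach one another, although prediction remains statistically easy.

The second line assumes positive output weights and asks only for accurate prediction. Diakonikolas, Kane, Kontonis and Zarifis (2020) use $d\cdot\mathrm{poly}(k/\varepsilon)$ samples and time $\mathrm{poly}(d/\varepsilon)+(k/\varepsilon)^{O(k^2)}$. Diakonikolas and Kane (2020) reduce the exponent to $O(\log^2k)$. Recently, Diakonikolas, Diakonikolas, Wang and Zarifis (2026) and Zheng (2026) obtained time and sample complexity $\mathrm{poly}(d,k,1/\varepsilon)$. To our knowledge, it has remained open whether an efficient algorithm attains the minimax rate without conditioning assumptions, even for general fixed $k$.

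The difficulty appears already with two units at a small angle $\theta$. Merging them costs squared error of order $\theta^3$, but changes the second moment matrix by only $\theta^2$. That matrix is estimated to accuracy $\sqrt{d/n}$, so it misses angles that matter at the minimax rate. Closely spaced units must be examined near their common kink.

We do this by growing a subspace with the first and second derivatives of noise-smoothed units. Each unit is smoothed at the scale of its own distance from the current subspace. For every fixed $k$, this gives a polynomial-time proper estimator with

$$\mathbb E\|\hat f-f\|^2=O\Big(\frac{kd}{n}+\frac{k^2\log^2n}{n}\Big),$$

where the hidden constant is absolute. A second version runs in time polynomial in $k$ as well. It keeps the leading sample complexity $kd/\varepsilon^2$ up to logarithms.

The closest result in spirit is that of He and Cheng (2026), who attain the parametric rate for Gaussian location mixtures with a fixed number of components. They enlarge a spectral subspace to capture the terms containing exactly one missed direction, and our first-order step plays the same role. Here the activation is nonsmooth and we seek the sharp dependence on $k$, so the quadratic terms also need localized tests.

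Section 2 describes the model and the algorithm. Section 3 states the results and derives them from a sequence of lemmas. Section 4 discusses limitations and related literature. The appendices contain the remaining proofs.

**Notations:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. For a matrix-valued function, $\|M\|^2=\mathbb E\|M\|_{\rm F}^2$. The projections onto a subspace $V$ and its orthogonal complement are $P_V$ and $Q_V$, and $\mathbb E_Vg=\mathbb E[g(x)\mid P_Vx]$. Empirical means are denoted by $\hat{\mathbb E}$, and $[t]_\Theta$ is $t$ clipped to $[-\Theta,\Theta]$. The letters $C,c$ denote positive absolute constants. Running times count real arithmetic operations, allowing Gaussian sampling, eigendecompositions, and evaluation of the normal density $\varphi$ and distribution function $\Phi$.

## 2 Model and Algorithm

Let $\rho(t)=\max(t,0)$. Absorbing the positive output weights into the hidden weights, define

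$$\mathcal F_k=\Big\{x\mapsto\sum_{j=1}^k\rho(w_j\cdot x):\ \sum_j|w_j|\le1\Big\}.$$

We observe independent copies of $(x,y)$, where $x\sim N(0,I_d)$ and $y$ is a noisy value of some $f\in\mathcal F_k$.

Given a subspace $V$, write $s=P_Vx$ and $z=Q_Vx$, and set

$$v_j=P_Vw_j,\qquad b_j=Q_Vw_j,\qquad\beta_j=|b_j|.$$

Seen from $V$, the term $b_j\cdot z$ is noise injected into unit $j$. We therefore use the smoothed activation $\rho_\beta(t)=\mathbb E_{\xi\sim N(0,1)}\,\rho(t+\beta\xi)$, for which

$$\rho_\beta'(t)=\Phi(t/\beta),\qquad\rho''_\beta(t)=\varphi(t/\beta)/\beta.$$

Matrices such as $zz^\top-I$ act on $V^\perp$. The algorithm has three layers.

**Greedy search.** The input is $V$ and a finite family of symmetric matrices $\hat A_h$. Start with $W=V$. In each step, maximize $u^\top\hat A_hu$ over $h$ and unit vectors $u\perp W$, and add the maximizer $u$ to $W$. Stop early if $W=\mathbb R^d$ or the family is empty.

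**Expansion at accuracy $\eta\le1/2$.** Put $\lambda=\eta/k$ and $\gamma=\lambda^3$, and draw $\lceil k(d+\log k)/\eta^2\rceil$ fresh samples. A *guess* consists of:

- a set $J'\subset[k]$;
- points $v_1',\dots,v_k'$ in a $\gamma$-net of the unit ball of $V$;
- scales $\beta_j'\in\gamma\mathbb Z\cap(0,1]$ for $j\in J'$.

For each guess, let $r=y-\sum_{j\le k}\rho(v_j'\cdot s)$. For $j\in J'$, let $h_j(s)$ be $\rho''_{\beta_j'}(v_j'\cdot s)$ divided by its $L^2$ norm, and compute

$$\hat m_j=\hat{\mathbb E}\big[r\,\rho'_{\beta'_j}(v_j'\cdot s)\,z\big],\qquad \hat A_{h_j}=\hat{\mathbb E}\big[[r]_{\lambda^{-1/2}}\,h_j(s)(zz^\top-I)\big].$$

Run $k$ greedy steps with these matrices, then add the vectors $\hat m_j$ to the resulting subspace. The output is a list with one subspace per guess.

**Rounds.** Set $\hat f_0=0$. Round $t\ge1$ uses $\eta=2^{-t}$ and proceeds as follows.

1. Start with a list containing only the span of the weights of $\hat f_{t-1}$. Expand every subspace in the list, and repeat this $q_0=1500$ times. Each repetition shares one fresh batch among all subspaces and guesses.
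2. Add $k$ arbitrary further dimensions to each resulting subspace, stopping if it becomes $\mathbb R^d$. In an orthonormal basis of each enlarged subspace, of dimension $D$, list the networks in $\mathcal F_k$ whose weight coordinates lie in $\frac{\eta}{k\sqrt D}\mathbb Z$. Call the combined list $\mathcal G$.
3. Let $\hat f_t$ minimize the squared loss over $\mathcal G$ on $C\log(2/\eta)\log(2|\mathcal G|)/\eta^2$ fresh samples.

## 3 Convergence Analysis

We make one assumption.

**Assumption 1 (Labels).** There is an $f\in\mathcal F_k$ such that $\mathbb E[\exp((y-f(x))^2)\mid x]\le2$ almost surely.

Write $F(x)=\mathbb E[y\mid x]$ and $\omega=\|F-f\|$. The model is well specified when $\omega=0$.

**Remark.** The normalization only fixes the scale of the labels. Indeed, $\mathbb Ef=\sum_j|w_j|/\sqrt{2\pi}$ and $\|f\|\le\sum_j|w_j|$, so $\sum_j|w_j|$ is comparable to $\|f\|$.

Throughout, $0<\varepsilon\le1/2$ and $\ell=\log(2k/\varepsilon)$.

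**Theorem 1 (Proper Learning).** *Under Assumption 1, the algorithm with $\lceil\log_2(C/\varepsilon)\rceil$ rounds returns $\hat f\in\mathcal F_k$ with*

$$\mathbb E\|\hat f-f\|^2\le C\omega^2+\varepsilon^2.$$

*It runs in time $d^3(k/\varepsilon)^{O(k^2)}$, and the number of samples it uses is*

$$O\Big(\frac{kd+k\min(k,d)\,\ell^2}{\varepsilon^2}\Big).$$

**Theorem 2 (Fully Polynomial Time).** *Suppose Assumption 1 holds with $\omega=0$. There is an algorithm that uses $O(kd\,\ell^7/\varepsilon^2)+(k/\varepsilon)^{O(1)}$ samples and $\mathrm{poly}(d,k,1/\varepsilon)$ time, and returns an efficiently evaluable $\hat f$ with $\|\hat f-f\|\le\varepsilon$ with probability at least $0.9$.*

**Proposition 3 (Lower Bound).** *Let $d\ge2k$, $n\ge k^2d$, and $y=f(x)+N(0,1/4)$ with independent noise. For every estimator, some $f\in\mathcal F_k$ satisfies $\mathbb P(\|\hat f-f\|^2\ge ckd/n)\ge1/6$.*

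Thus $\Omega(kd/\varepsilon^2)$ samples are necessary when $d\ge2k$ and $\varepsilon\le c/\sqrt k$. In this range, Theorem 1 is optimal up to an absolute constant once $d\ge k\ell^2$. Theorem 2 is optimal up to logarithms once $d$ exceeds a fixed polynomial in $k/\varepsilon$.

**Proof of Theorem 1.** We track the unexplained part of the regression function,

$$e(V)=\|F-\mathbb E_VF\|.$$

For fixed $V$ and $\eta$, the units that are not yet close to $V$ are

$$J=\{j:\beta_j\ge\eta(|w_j|+1/k)\}.$$

For these units, put

$$f_1=\sum_{j\in J}\rho'_{\beta_j}(v_j\cdot s)\,b_j\cdot z,\qquad g_j=\rho''_{\beta_j}(v_j\cdot s),\qquad\bar g_j=g_j/\|g_j\|.$$

For a function $h$ of $s$, let $A_h=\mathbb E[y\,h(s)(zz^\top-I)]$.

**Definition (Dominating Tests).** A family $\mathcal H$ of unit-norm functions of $s$ is $(\Lambda,\delta)$-*dominating* if, for each $j\in J$, some $h\in\mathcal H$ satisfies $A_{\bar g_j}\preceq\Lambda(A_h+\delta I)$.

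The first lemma shows that suitable tests force a contraction.

**Lemma 1 (Progress).** *Let $\psi=(\psi_l)$ be finitely many orthonormal functions of $s$ and of auxiliary randomness independent of $(x,y)$. Suppose*

$$\mathrm{dist}\big(f_1,\ \mathrm{span}\{\psi_l\,(u\cdot z):u\perp V\}\big)\le C\eta,\tag{1}$$

*and put $B=\mathbb E[y\,\psi z^\top]$. Let $\mathcal H$ be $(\Lambda,\delta)$-dominating with $\Lambda\ge1$, and suppose $\|\hat A_h-A_h\|_{\rm op}\le\delta$ for all $h\in\mathcal H$. If $W$ contains the output of $\lceil\Lambda^2k\rceil$ greedy steps, then*

$$e(W)^2\le\tfrac{199}{200}\,e(V)^2+C\big(\omega^2+\eta^2+\Lambda^2k\delta^2+\|BQ_W\|_{\rm F}^2\big).$$

One guess in the expansion supplies such tests.

**Lemma 2 (One Expansion).** *There is a guess, determined by $f$, $V$ and $\eta$, whose output $W$ satisfies*

$$\mathbb E\,e(W)^2\le\tfrac{199}{200}\,e(V)^2+C(\omega^2+\eta^2).$$

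The next two lemmas turn a good subspace into a good network.

**Lemma 3 (Networks in a Subspace).** *For any subspace $W$, Step 2 lists a network $g$ with $\|g-f\|\le2e(W)+2\omega+\eta$.*

**Lemma 4 (Selection).** *Conditionally on $\mathcal G$, Step 3 gives*

$$\mathbb E\|\hat f_t-f\|^2\le7\min_{g\in\mathcal G}\|g-f\|^2+C(\omega^2+\eta^2).$$

Round $t$ starts from a subspace with $e(V)\le\|\hat f_{t-1}-f\|+\omega$. Apply Lemma 2 at each of the $q_0$ expansions, followed by Lemmas 3 and 4. This gives

$$\mathbb E\|\hat f_t-f\|^2\le168\,(199/200)^{q_0}\,\mathbb E\|\hat f_{t-1}-f\|^2+C(\omega^2+4^{-t}).$$

The first coefficient is below $1/8$, so induction yields $\mathbb E\|\hat f_t-f\|^2\le C(\omega^2+4^{-t})$.

Each expansion adds at most $2k$ dimensions. All subspaces therefore have dimension $O(\min(k,d))$, and all lists have size $(k/\eta)^{O(k\min(k,d))}$. Processing one guess takes time $d^3\,\mathrm{poly}(k/\eta)$. The sample sizes grow geometrically with $t$, and summing them gives the stated bound. ∎

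### 3.1 The Two-Degree Theorem

We now state the inequality behind Lemma 1. Let $\Pi_i$ project onto the functions of Hermite degree exactly $i$ in $z$, with arbitrary dependence on $s$. In particular, $\Pi_0=\mathbb E_V$.

**Theorem 4.** *For every subspace $V$ and every finite sum $g(x)=\sum_j\rho(w_j\cdot x)$,*

$$\|g-\mathbb E_Vg\|^2\le\|\Pi_1g\|^2+\tfrac43\|\Pi_2g\|^2.$$

The constant is independent of the width, the dimension and the geometry of the weights. Consequently, only vectors and matrices ever need to be estimated in the $d$ ambient coordinates. All higher-order structure can be handled inside $V$.

### 3.2 Removing the Enumeration

For Theorem 2, we learn the tests from data. Take $\omega=0$ and $\eta=\varepsilon$. Here and in Appendix C, *poly* means $(k/\varepsilon)^{O(1)}$, independent of $d$. "With high probability" means with any prescribed inverse-poly failure probability. The following lemmas assume $\dim V\le$ poly.

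**Lemma 5 (Dictionary).** *From poly samples, in polynomial time and with high probability, one can construct an efficiently evaluable orthonormal family $\psi$ of poly size that satisfies (1) and $\mathrm{dist}(\mathbb E_Vf,\mathrm{span}\,\psi)\le\varepsilon$.*

**Lemma 6 (Bands).** *Let $\Lambda^2=C\ell^5$ and $\delta=\varepsilon/(\Lambda\sqrt k)$. With the same resources, one can construct a $(\Lambda,\delta)$-dominating family $\mathcal H$ of poly size with $\|h\|_\infty^2\le C/\varepsilon$ for all $h\in\mathcal H$.*

**Lemma 7 (Estimation).** *Given these families, $O(d\ell/\delta^2)+{}$poly fresh samples suffice to estimate $B$ and every $A_h$ within $\delta$ in operator norm, with high probability.*

**Proof of Theorem 2.** Start from $V=\{0\}$ and apply Lemmas 5–7. Let $W$ be the output of $\lceil\Lambda^2k\rceil$ greedy steps, enlarged by the top $k$ right singular vectors of $\hat B$.

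The rows of $B$ lie in $\mathrm{span}(b_1,\dots,b_k)$, so $B$ has rank at most $k$. Hence $\|\hat BQ_W\|_{\rm op}\le\delta$ and $\|BQ_W\|_{\rm F}^2\le4k\delta^2$. Lemma 1 gives

$$e(W)^2\le\tfrac{199}{200}\,e(V)^2+C\varepsilon^2.$$

After $O(\ell)$ repetitions with fresh samples, $e(V)\le C\varepsilon$ and $\dim V=O(k\ell^6)$. Each repetition uses $O(kd\,\ell^6/\varepsilon^2)+{}$poly samples.

Construct the dictionary for the final $V$, and let $N_0$ be its size. Estimate each $\mathbb E[y\psi_l]$ within $\varepsilon/\sqrt{N_0}$ by a clipped mean $\hat c_l$, as in Appendix C.1. Then $\hat f=\sum_l\hat c_l\psi_l$ has squared error at most $C\varepsilon^2$ on average over the auxiliary randomness. Fix one draw of that randomness, apply Markov's inequality, and rescale $\varepsilon$ by a constant. ∎

## 4 Discussions

**Remaining Gaps:** The proper estimator takes time exponential in $k^2$. The fully polynomial estimator is improper and has an additive $\mathrm{poly}(k/\varepsilon)$ sample cost. We do not know whether one algorithm can avoid both drawbacks. Our bounds also treat the noise as comparable to the signal, and do not improve as the noise vanishes.

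**Signs and Biases:** Theorem 4 uses positivity term by term. For signed output weights, Diakonikolas, Kane, Kontonis and Zarifis (2020) prove a $d^{\Omega(k)}$ lower bound for correlational statistical queries. Networks with biases have a different kernel and are not covered here.

**Related Literature:** Growing a subspace by filtered moment matrices appears in Chen and Meka (2020), Chen et al. (2021), and Diakonikolas, Iakovidis, Kane and Zarifis (2025). Liu et al. (2022) obtain a sharp rate in matrix recovery by controlling the cross term separately from the orthogonal error, and Lemma 1 makes the same separation. Zarifis et al. (2025) use Gaussian smoothing of the activation to learn a single neuron.

The nested representation of moment tensors in Appendix C follows Li and Liu (2022) and Diakonikolas and Kane (2024). We evaluate it with discrete multiple Wiener–Itô integrals, a classical construction. Fully polynomial learnability itself is due to Diakonikolas, Diakonikolas, Wang and Zarifis (2026) and Zheng (2026). The contribution of Theorem 2 is its sample complexity.

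## A Proof of Theorem 4

Discard zero weights. For standard normals $X,X'$ with correlation $r$, the arc-cosine formula (Cho and Saul, 2009) gives

$$K(r):=\mathbb E\rho(X)\rho(X')=\frac{\sqrt{1-r^2}+(\pi-\arccos r)\,r}{2\pi},\qquad K''(r)=\frac1{2\pi\sqrt{1-r^2}}.$$

Let $z_t=tz+\sqrt{1-t^2}\,z'$, where $z'$ is an independent copy of $z$. For $0\le t\le1$,

$$G(t):=\mathbb E\,g(s+z)g(s+z_t)=\sum_{m\ge0}t^m\|\Pi_mg\|^2=\sum_{i,j}|w_i||w_j|\,K(p_{ij}+tq_{ij}),$$

where

$$p_{ij}=\frac{v_i\cdot v_j}{|w_i||w_j|},\qquad q_{ij}=\frac{b_i\cdot b_j}{|w_i||w_j|}.$$

Cauchy–Schwarz gives $|p_{ij}|+|q_{ij}|\le1$. Terms with $q_{ij}=0$ are constant in $t$. For the other terms $|p_{ij}|<1$, and concavity in $t$ gives

$$1-(p_{ij}+tq_{ij})^2\ge(1-t)(1-p_{ij}^2).$$

Every coefficient $|w_i||w_j|q_{ij}^2$ in $G''$ is nonnegative. Therefore $G''(t)\le G''(0)/\sqrt{1-t}$ on $[0,1)$. Since $G''(0)=2\|\Pi_2g\|^2$,

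$$\sum_{m\ge2}\|\Pi_mg\|^2=\int_0^1(1-t)G''(t)\,dt\le\tfrac23G''(0)=\tfrac43\|\Pi_2g\|^2.\qquad∎$$

## B Proof of Technical Lemmas

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Suppose $\mathbb E|X|^p\le p!\,va^{p-2}$ for all integers $p\ge2$. Then the mean of $n$ independent copies is within $C(\sqrt{vt/n}+at/n)$ of $\mathbb EX$ with probability at least $1-2e^{-t}$.

For $g=\rho''_\beta(v\cdot s)$, a Gaussian integral gives

$$\|g\|^2=\frac1{2\pi\beta\sqrt{\beta^2+2|v|^2}},\qquad\frac{\|g\|_\infty^2}{\|g\|^2}=\sqrt{1+2|v|^2/\beta^2}.\tag{2}$$

Also, $\|F\|\le2$, so $\|A_h\|_{\rm op}\le3\|h\|$ for every $h$.

### B.1 Proof of Lemma 1

Let $f^J=\sum_{j\in J}\rho(w_j\cdot x)$ and $\zeta=\omega+2\eta$. Unit $j$ is within $\beta_j$ of a function of $s$ in $L^2$, and $\sum_{j\notin J}\beta_j\le2\eta$. Hence

$$\|(I-\mathbb E_V)(F-f^J)\|\le\zeta.\tag{3}$$

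Define

$$M(s)=\sum_{j\in J}g_j(s)\,b_jb_j^\top,\qquad M^F(s)=\mathbb E[F\,(zz^\top-I)\mid s].$$

Gaussian integration by parts gives $\Pi_1f^J=f_1$ and $\Pi_2f^J=\frac12\langle M,zz^\top-I\rangle$. In particular, $\|\Pi_2f^J\|^2=\|M\|^2/2$. By (3), $\|M^F-M\|\le\sqrt2\zeta$. Theorem 4 and (3) now give

$$e(V)^2\le2\|f_1\|^2+\tfrac43\|M\|^2+2\zeta^2.\tag{4}$$

We bound the gain $\Delta=e(V)^2-e(W)^2=\|\mathbb E_WF-\mathbb E_VF\|^2$ from below in two ways.

**Linear part.** Let $u$ range over an orthonormal basis of $W\cap V^\perp$. The functions $\psi_l\,(u\cdot z)$ are orthonormal, and they are orthogonal to both $\mathbb E_VF$ and $F-\mathbb E_WF$. Bessel's inequality gives $\Delta\ge\|B\|_{\rm F}^2-\|BQ_W\|_{\rm F}^2$.

The quantity $\|B\|_{\rm F}$ is the norm of the projection of $F$ onto the span in (1). By (1) and (3), it is at least $\|f_1\|-C\zeta$. Thus

$$\|f_1\|^2\le2\Delta+2\|BQ_W\|_{\rm F}^2+C\zeta^2.\tag{5}$$

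**Quadratic part.** We claim that

$$\|M\|^2\le128\Delta+C(\zeta^2+\Lambda^2k\delta^2).\tag{6}$$

We may assume $\|M\|>6\zeta+24\Lambda\sqrt k\,\delta$. For a subspace $W'$ visited by the greedy search, put $Q=Q_{W'}$, $P=Q_V-Q$ and $N=QMQ$.

*Case 1: $\|N\|\le\|M\|/2$ at some stage.* Since $M(s)\succeq0$, pointwise

$$\|M\|_{\rm F}\le\|M^{1/2}PM^{1/2}\|_{\rm F}+\|M^{1/2}QM^{1/2}\|_{\rm F}=\|PMP\|_{\rm F}+\|N\|_{\rm F}.$$

Hence $\|PMP\|\ge\|M\|/2$, and so $\|PM^FP\|\ge\|M\|/4$. The degree-two part of $\mathbb E_{W'}F$ has squared norm $\|PM^FP\|^2/2$. Therefore $\Delta\ge\|M\|^2/32$.

*Case 2: $\|N\|>\|M\|/2$ at every stage.* Omitting zero terms, write

$$N=\sum_j\alpha_j\,\bar g_j\,u_ju_j^\top,\qquad\alpha_j=\|g_j\|\,|Qb_j|^2,\qquad u_j=Qb_j/|Qb_j|.$$

All cross terms in $\|N\|^2$ are nonnegative. Hence $\sum_j\alpha_j^2\le\|N\|^2$ and $\sum_j\alpha_j\le\sqrt k\,\|N\|$. On the other hand,

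$$\sum_j\alpha_j\,u_j^\top A_{\bar g_j}u_j=\mathbb E\langle N,M^F\rangle\ge\|N\|^2-\sqrt2\zeta\|N\|\ge\|N\|^2/2.$$

So some $j$ has $u_j^\top A_{\bar g_j}u_j\ge\|M\|/(4\sqrt k)$. By domination and the estimation bound, the pair $(h,u)$ chosen at this step satisfies

$$u^\top A_hu\ge\frac{\|M\|}{4\Lambda\sqrt k}-3\delta\ge\frac{\|M\|}{8\Lambda\sqrt k}.$$

The function $h(s)((u\cdot z)^2-1)/\sqrt2$ has unit norm. It depends only on the coordinates in $W'+\mathrm{span}(u)$ and is orthogonal to every function of $P_{W'}x$. The step therefore lowers $e^2$ by at least $\|M\|^2/(128\Lambda^2k)$. Summing over the steps proves (6).

Substituting (5) and (6) into (4) gives

$$e(V)^2\le175\Delta+C\big(\zeta^2+\Lambda^2k\delta^2+\|BQ_W\|_{\rm F}^2\big),$$

which proves the lemma. ∎

### B.2 Proof of Lemma 2

Choose $J'=J$, with $|v_j'-v_j|\le\gamma$ for all $j$ and $|\beta_j'-\beta_j|\le\gamma$ for $j\in J$. For $j\in J$, both scales are at least $\lambda/2$. The partial derivatives of $\rho'_\beta(t)$ and $\rho''_\beta(t)$ in $(t,\beta)$ are bounded by $C/\beta$ and $C/\beta^2$, respectively. Writing $\phi_j=\rho'_{\beta_j'}(v_j'\cdot s)$ and using (2), we get

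$$\|\phi_j-\rho'_{\beta_j}(v_j\cdot s)\|\le C\lambda^2,\qquad\|h_j-\bar g_j\|\le C\lambda,\qquad\|h_j\|_\infty^2\le C/\eta.\tag{7}$$

The last bound uses $|v_j'|/\beta_j'\le2/\eta$. In particular, $\{h_j\}$ is $(1,C\lambda)$-dominating.

Let $r^\circ=y-\sum_j\rho(v_j\cdot s)$. We have $|r^\circ|\le|y-f|+\sum_j|b_j\cdot z|$, so $\mathbb E[|r^\circ|^{12}\mid s]\le C$. The difference $r-r^\circ$ depends only on $s$ and has $L^4$ norm at most $Ck\gamma$. Subtracting a function of $s$ from $y$ changes neither $B$ nor $A_h$.

**Linear part.** Let $(\mu_l,o_l)$ be the eigenpairs of the Gram matrix of $\phi=(\phi_j)_{j\in J}$. For $\mu_l\ge\eta^2$, put $\psi_l=o_l\cdot\phi/\sqrt{\mu_l}$. These functions are orthonormal and bounded by $\sqrt k/\eta$.

The discarded eigenvectors contribute at most $\eta^2\sum_j|b_j|^2\le\eta^2$ to the squared norm of $\sum_j\phi_j\,b_j\cdot z$. Together with (7), this proves (1).

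The rows of $\hat B=\hat{\mathbb E}[r\,\psi z^\top]$ are combinations of the $\hat m_j$, so $\hat BQ_W=0$. Moreover,

$$\mathbb E[r^2\psi_l^2|z|^2]\le Cd+Cd\,(k/\eta^2)(k\gamma)^2\le Cd.$$

Hence $\mathbb E\|BQ_W\|_{\rm F}^2\le\mathbb E\|B-\hat B\|_{\rm F}^2\le Ckd/n\le C\eta^2$, where $n$ is the batch size.

**Quadratic part.** Put $\bar r=[r]_{\lambda^{-1/2}}$ and $\delta_0=\eta/\sqrt k\ge\lambda$. Since $|\bar r-r^\circ|\le|r-r^\circ|+\lambda|r^\circ|^3$, we have $\|\bar r-r^\circ\|_{L^4}\le C\lambda$. The bias of each $\hat A_{h_j}$ is therefore at most $C\lambda$ in operator norm.

Fix a unit vector $u\perp V$ and let $H=(u\cdot z)^2-1$. Split $\bar r$ into $r^\circ$ and $\bar r-r^\circ$, and apply Cauchy–Schwarz, conditionally on $s$ for the first part. This gives

$$\mathbb E[\bar r^2h_j^2|H|^p]\le C(1+\lambda^2/\eta)\,(\mathbb E|H|^{2p})^{1/2}\le C^pp!.$$

Also $|\bar rh_j|\le C/\delta_0$. Bernstein's inequality thus applies to $\bar rh_jH$ with $v=C$ and $a=C/\delta_0$.

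Take a union bound over $j$ and over a $1/4$-net of the sphere, of size at most $9^d$. Since $n\ge(d+\log k)/\delta_0^2$,

$$\mathbb P\Big(\max_j\|\hat A_{h_j}-A_{h_j}\|_{\rm op}>C\delta_0(1+t)\Big)\le2e^{-t}.$$

Apply Lemma 1 with $\Lambda=1$ and $\delta=C\lambda+\max_j\|\hat A_{h_j}-A_{h_j}\|_{\rm op}$. We have $k\,\mathbb E\delta^2\le C\eta^2$, so taking expectations finishes the proof. ∎

### B.3 Proof of Lemma 3

The vectors $Q_Ww_j$ span at most $k$ dimensions. Choose an orthogonal map $O$ that fixes $W$ pointwise and sends their span into the added dimensions. Let $\tilde f=\sum_j\rho(Ow_j\cdot x)$.

Rotation invariance gives $\mathbb E_W\tilde f=\mathbb E_Wf$ and $\|\tilde f-\mathbb E_Wf\|=\|f-\mathbb E_Wf\|$. Therefore

$$\|\tilde f-f\|\le2\|f-\mathbb E_Wf\|\le2e(W)+2\omega.$$

Round every weight coordinate of $\tilde f$ toward zero. The result stays in $\mathcal F_k$ and moves by at most $\eta$ in $L^2$. ∎

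### B.4 Proof of Lemma 4

For $g\in\mathcal G$, put $D_g=f-g$, $\xi=y-f$ and

$$Z_g=(y-g)^2-(y-f)^2=D_g(D_g+2\xi).$$

Then $\big|\mathbb EZ_g-\|D_g\|^2\big|\le\|D_g\|^2/2+2\omega^2$.

The variable $S=|D_g|+2|\xi|$ is $C$-sub-Gaussian. Choose $\Theta^2=C\log(2/\eta)$ so that $\mathbb P(S>\Theta)\le\eta^4$. For $p\ge2$,

$$\mathbb E|Z_g|^p\le\Theta^{2p-2}\|D_g\|^2+\mathbb E[S^{2p}\mathbf 1_{S>\Theta}]\le\Theta^{2p-2}\|D_g\|^2+C^pp!\,\eta^2.$$

Apply Bernstein's inequality with $v=C\Theta^2(\|D_g\|^2+\eta^2)$ and $a=C\Theta^2$, and take a union bound. With probability at least $1-e^{-t}$, all $g\in\mathcal G$ satisfy

$$|\hat{\mathbb E}Z_g-\mathbb EZ_g|\le\|D_g\|^2/4+C\eta^2(1+t).$$

The empirical minimizer $\hat g$ then has $\|D_{\hat g}\|^2\le7\min_g\|D_g\|^2+16\omega^2+C\eta^2(1+t)$. Integrating this tail bound proves the lemma. ∎

### B.5 Proof of Proposition 3

We use Assouad's argument. Let $\tau=k/(2\sqrt n)$, so that $\tau^2d\le1$. For signs $\sigma_{ji}$ with $j\le k<i$, set

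$$w_j=\frac1{2k}\Big(e_j+\tau\sum_{i>k}\sigma_{ji}e_i\Big).$$

These weights define a network $f_\sigma\in\mathcal F_k$. The functions $x_jx_i$ are orthonormal. The coefficient of $f_\sigma$ on $x_jx_i$ is $(w_j)_j(w_j)_i/(\sqrt{2\pi}\,|w_j|)$, which has sign $\sigma_{ji}$ and magnitude at least $\tau/(8k)$.

Flipping one sign changes $f_\sigma$ by at most $\tau/k$ in $L^2$. The two sample laws then have Kullback–Leibler divergence at most $2n\tau^2/k^2=1/2$, and total variation distance at most $1/2$.

Draw $\sigma$ uniformly and estimate each sign by the sign of the corresponding coefficient of $\hat f$. Each estimate is wrong with probability at least $1/4$. Hence, with probability at least $1/6$, at least a tenth of them are wrong. On that event, Bessel's inequality gives

$$\|\hat f-f_\sigma\|^2\ge\frac{k(d-k)}{10}\cdot\frac{\tau^2}{64k^2}\ge\frac{ckd}n.\qquad∎$$

## C Proofs for the Fully Polynomial Algorithm

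Discard zero weights, and put

$$\lambda=\varepsilon/k,\qquad a_j=|w_j|,\qquad p_j=v_j/a_j,\qquad\theta_j=\beta_j/a_j.$$

Then $|p_j|^2+\theta_j^2=1$. For $j\in J$, we have $a_j\ge\lambda$ and $\theta_j\ge\varepsilon$. In this appendix, $\gamma$ is a sufficiently small inverse-poly quantity.

### C.1 Estimating Moments

Let $m_0=\lceil C\varepsilon^{-4}\rceil$ and $L=\lceil Cm_0^2/\varepsilon^2\rceil$. Draw independent standard Gaussians $\xi_1,\dots,\xi_L$ in $V$, with mean $\bar\xi$, and set $s_t=s/\sqrt L+\xi_t-\bar\xi$. The $s_t$ are independent standard Gaussians, and $s=\sum_ts_t/\sqrt L$. For $T\in V^{\otimes m}$, define

$$I_m(T)=\binom Lm^{-1/2}\sum_{t_1<\dots<t_m}\langle T,s_{t_1}\otimes\dots\otimes s_{t_m}\rangle.$$

Terms with different index sets are orthogonal. Thus $I_m$ is an isometry into $L^2$, and different degrees are orthogonal.

Let $G\in L^2(N(0,1))$ have normalized Hermite coefficients $\hat G_m$. Gaussian integration by parts, first for polynomials and then by density, gives

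$$\mathbb E\big[G(w_j\cdot x/a_j)\,I_m(T)\big]=\kappa_m\hat G_m\langle T,p_j^{\otimes m}\rangle,\qquad\kappa_m^2=\frac{m!}{L^m}\binom Lm\in\Big[1-\frac{m^2}L,\,1\Big].\tag{8}$$

Call $T$ a *train* if $\langle T,s_1\otimes\dots\otimes s_m\rangle=K_1(s_1)\cdots K_m(s_m)$ for known linear maps $K_i$ into matrices of size at most $k\times k$. Tensor products of trains are trains. For a train, $I_m(T)$ is computed in polynomial time by the recursion

$$R_{t,i}=R_{t-1,i}+R_{t-1,i-1}K_i(s_t),\qquad R_{t,0}=1,\qquad R_{0,i}=0\ \ (i\ge1).$$

For any unit-norm function $\psi$, the variable $[y]_\Theta\psi$ has variance at most $\Theta^2$, and its mean is within $C/\Theta$ of $\mathbb E[y\psi]$. By Chebyshev's inequality, poly samples estimate $\mathbb E[y\psi]$ to any inverse-poly accuracy with high probability.

For even $m\ge2$, the ReLU coefficients satisfy $|\hat\rho_m|=(m-3)!!/\sqrt{2\pi\,m!}\asymp m^{-5/4}$. For odd $m\ge3$ they vanish. Combining this with (8) gives the following tool.

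> **(∗)** For any unit-norm train $T$ of even order $m\le2m_0+4$, the number $\sum_ja_j\langle T,p_j^{\otimes m}\rangle$ can be estimated to any inverse-poly accuracy with poly samples, with high probability.

### C.2 Proof of Lemma 5

We construct $U_0=\mathbb R$ and subspaces $U_m\subset U_{m-1}\otimes V$ of dimension at most $k$. Their basis vectors are trains.

Compress the operator $\sum_ja_jp_j^{\otimes m}(p_j^{\otimes m})^\top$ to $U_{m-1}\otimes V$. By (∗), we can estimate the compression within $\gamma/(2km_0)$ in operator norm. Let $U_m$ be the top $k$ eigenspace of the estimate, or the whole space if its dimension is below $k$.

The compression is positive semidefinite and has rank at most $k$, so the discarded trace is at most $\gamma/m_0$. Pythagoras' theorem, $|p_j|\le1$ and induction give

$$\sum_ja_j\,\mathrm{dist}(p_j^{\otimes m},U_m)^2\le\gamma\qquad(m\le m_0).\tag{9}$$

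Let $\psi$ consist of the functions $I_m(T)$, with $m\le m_0$ and $T$ in an orthonormal basis of $U_m$.

Take $G=\rho$ or $G=\rho'$. In both cases $\sum_m\hat G_m^2\le1$ and $\sum_{m>m_0}\hat G_m^2\le C/\sqrt{m_0}$. The function $G_j=\mathbb E_VG(w_j\cdot x/a_j)$ has squared norm $\sum_m\hat G_m^2|p_j|^{2m}$. By (8), its projection onto $\mathrm{span}\,\psi$ has squared norm $\sum_{m\le m_0}\kappa_m^2\hat G_m^2|P_{U_m}p_j^{\otimes m}|^2$. Hence

$$\sum_ja_j\,\mathrm{dist}(G_j,\mathrm{span}\,\psi)^2\le\frac C{\sqrt{m_0}}+\frac{m_0^2}L+\gamma\le\varepsilon^2.$$

For $G=\rho$ we have $\mathbb E_Vf=\sum_ja_jG_j$. For $G=\rho'$ we have $f_1=\sum_{j\in J}G_j\,b_j\cdot z$. Both claims now follow from the triangle inequality and Cauchy–Schwarz, since $|b_j|\le a_j$ and $\sum_ja_j\le1$. ∎

### C.3 Proof of Lemma 6

Since $F=f$, the matrix $M^F(s)$ is positive semidefinite. Thus $A_g\succeq0$ whenever $g\ge0$. By (2), $\|\bar g_j\|_\infty^2\le2/\theta_j$. The constant test $h=1$, which we include in $\mathcal H$, therefore handles all units with $\theta_j\ge1/2$.

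For each integer $4\le m\le\varepsilon^{-2}$, call $j\in J$ *relevant* if $\theta_j<1/2$ and $\lfloor\theta_j^{-2}\rfloor=m$. For such $j$, we have $\theta_j\le m^{-1/2}\le2\theta_j$. We locate the relevant directions in four steps.

**Step 1: localized weights.** Put $X_i=p_ip_i^\top$ and $r_m^2=C\ell/m$. For $T\in U_m$, define

$$\mu_T(i)=a_i\langle T,p_i^{\otimes m}\rangle^2,\qquad Z(T)=\sum_i\mu_T(i).$$

For relevant $j$, let $T_j=P_{U_m}p_j^{\otimes m}$. Since $|p_j|^{2m}\ge(3/4)^4$, (9) gives $1/4\le|T_j|^2\le1$. Consequently $Z(T_j)\ge a_j|T_j|^4\ge\lambda/16$.

Also, $(p_i\cdot p_j)^2\le1-\|X_i-X_j\|_{\rm F}^2/2$. Hence

$$\mu_{T_j}(i)\le2a_i\big(e^{-m\|X_i-X_j\|_{\rm F}^2/2}+\gamma/\lambda\big).$$

Split the indices according to whether $\|X_i-X_j\|_{\rm F}\le r_m$. If the constant in $r_m$ is large and $\gamma$ is small, we obtain

$$\sum_i\mu_{T_j}(i)\|X_i-X_j\|_{\rm F}^2\le2r_m^2Z(T_j).\tag{10}$$

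**Step 2: a proximity test.** Draw a Gaussian Johnson–Lindenstrauss map $\pi$ into $\mathbb R^q$, where $q=O(\ell)$ is a power of two. With high probability, its entries are bounded by poly and it preserves distances among $0,X_1,\dots,X_k$ within a factor of $2$. Write $\pi_S$ for its coordinates in $S\subset[q]$.

For $t\in\mathbb R^S$ and $R\ge10r_m$, both of size at most poly, consider the quadratic form on $U_m$

$$T\mapsto\sum_i\mu_T(i)\big(R^2-|\pi_S(X_i)-t|^2\big).$$

Its entries are combinations of moments of orders $2m$, $2m+2$ and $2m+4$. By (∗), we can estimate it within $\lambda r_m^2/2$ in operator norm. Say that $t$ *passes* if the estimate has top eigenvalue at least $\lambda r_m^2$. The test has two properties.

- **(a)** If $t$ passes, the true form is at least $\lambda r_m^2/2$ at the estimated top unit eigenvector $T$. Hence $Z(T)\ge\lambda r_m^2/(2R^2)$, and the $\mu_T$-weighted mean of $|\pi_S(X_i)-t|^2$ is below $R^2$. In particular, $t$ is within $R$ of some $\pi_S(X_i)$.
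- **(b)** If $j$ is relevant and $|t-\pi_S(X_j)|\le R/2$, then $t$ passes. Indeed, by (10), the true form at $T_j$ is at least $(R^2/2-16r_m^2)Z(T_j)\ge2\lambda r_m^2$.

**Step 3: searching the coordinates.** Process the dyadic blocks $S\subset[q]$ in order of increasing size. At size $2^\nu$, use radius $R_\nu=10\cdot9^\nu r_m$.

For singletons, the candidates form a grid of spacing $R_0$ covering $[-2,2]$. For larger blocks, the candidates are all concatenations of points retained for the two halves. In each block, retain a maximal set of passing candidates whose pairwise distances exceed $2R_\nu$. By (a), at most $k$ points are retained.

We claim that each relevant $\pi_S(X_j)$ is within $R_\nu/2$ of a candidate. This holds for singletons. If it holds at level $\nu$, that candidate passes by (b), so a retained point lies within $3R_\nu$ of $\pi_S(X_j)$. At the next level, some concatenation is then within $3\sqrt2R_\nu\le R_{\nu+1}/2$. This proves the claim.

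At $S=[q]$ the radius is $R=10\,q^{\log_29}r_m\le C\ell^4/\sqrt m$. For each passing candidate at this level, take its eigenvector $T$ and estimate

$$\sum_i\mu_T(i)X_i\big/Z(T)$$

within $R$ in Frobenius norm. This is possible by (∗) and the lower bound on $Z(T)$ in (a).

For the candidate within $R/2$ of $\pi(X_j)$, property (a) and the distortion bound put this estimate within $4R$ of $X_j$. The matrix $X_j$ has rank one, with eigenvalue at least $3/4$. By the Davis–Kahan theorem, the top unit eigenvector $\hat p$ of the estimate satisfies, up to sign,

$$\big|\hat p-p_j/|p_j|\big|\le C\ell^4/\sqrt m.\tag{11}$$

**Step 4: bands.** For every $\hat p$ produced, add to $\mathcal H$ the $L^2$-normalized indicator $h$ of the band

$$E=\{|\hat p\cdot s|\le b\},\qquad b=C_1\ell^5/\sqrt m,$$

where $C_1$ is a large constant. Since $b\ge\varepsilon$, we have $\|h\|_\infty^2\le C/\varepsilon$.

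Suppose (11) holds for $j$. On $E$, we have $h^2\ge1/b$ and $\bar g_j^2\le2/\theta_j$. Hence $\bar g_j\le\Lambda h$ there, with $\Lambda^2=4C_1\ell^5$.

Outside $E$, at least one of two things happens.

- We have $|p_j\cdot s|>b|p_j|/2$. Then $\bar g_j\le C\varepsilon^{-1/2}\exp(-cC_1^2\ell^{10})$.
- We have $|(\hat p-p_j/|p_j|)\cdot s|>b/2$. By (11), this event has probability at most $2\exp(-cC_1^2\ell^2)$.

For large $C_1$, it follows that $\|\bar g_j\mathbf 1_{E^c}\|\le\delta/3$. By positivity,

$$A_{\bar g_j}\preceq\Lambda A_h+A_{\bar g_j\mathbf 1_{E^c}}\preceq\Lambda(A_h+\delta I).\qquad∎$$

### C.4 Proof of Lemma 7

Let $\bar y=[y]_\Theta$ with $\Theta=C\sqrt\ell$, so that $\|y-\bar y\|\le\delta/10$.

**The matrices $A_h$.** Put $\hat A_h=\hat{\mathbb E}[\bar y\,h\,(zz^\top-I)]$. Its bias is at most $\sqrt2\,\delta/10$. Bernstein's inequality and a union bound over $\mathcal H$ and a net of the sphere bound all fluctuations by

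$$C\Theta\Big(\sqrt{\frac{d+\ell}n}+\frac{d+\ell}{n\sqrt\varepsilon}\Big).$$

Since $\delta\le\varepsilon$, this is at most $\delta/2$ when $n\ge C\ell(d+\ell)/\delta^2$.

**The matrix $B$.** Let $N_0$ be the size of the dictionary. Put $\bar\psi=\psi\,\mathbf 1\{|\psi|\le10\Theta\sqrt{N_0}/\delta\}$ and $\hat B=\hat{\mathbb E}[\bar y\,\bar\psi z^\top]$. Since $\mathbb E|\psi|^2=N_0$, Markov's inequality and Cauchy–Schwarz bound the bias by $\delta/5$ in operator norm.

Let $\chi(s)=\mathbb E[\bar yz\mid s]$, so that $|\chi(s)|\le\Theta$. Once $n\ge$ poly, Chebyshev's inequality in Frobenius norm gives, with high probability,

$$\|\hat{\mathbb E}\,\bar\psi\bar\psi^\top\|_{\rm op}\le2,\qquad\|(\hat{\mathbb E}-\mathbb E)\,\bar\psi\chi^\top\|_{\rm F}\le\delta/5.$$

Now condition on the values of $s$ and the auxiliary randomness in all samples. The vectors $\bar yz-\chi(s)$ are independent, centered and $C\Theta$-sub-Gaussian. A union bound over nets of the unit spheres of $\mathbb R^{N_0}$ and $V^\perp$ gives, with high probability,

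$$\big\|\hat{\mathbb E}\,\bar\psi(\bar yz-\chi)^\top\big\|_{\rm op}\le C\Theta\sqrt{\frac{d+N_0+\ell}n}.$$

This is at most $\delta/2$ for $n=O(d\ell/\delta^2)+{}$poly. Adding the three errors gives $\|\hat B-B\|_{\rm op}\le\delta$. ∎
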